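# Approximation Thresholds for Unilateral Altruism in Atomic Routing Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider atomic splittable routing games in which one user may put weight on the costs of the others. Azad and Musacchio showed that this can lower his own equilibrium cost, by a factor that they called the Value of Unilateral Altruism (VoU). We ask how much of this gain is within reach of efficient computation when the number $n$ of users is part of the input. With affine latencies the VoU is at most $5/4$, and it is NP-hard to distinguish VoU $=1$ from VoU $\ge 5/4-\varepsilon$, even with a common destination. If one link has an elbow latency, the gap grows to $1$ versus $n^{1/4}$. A user who can commit to an arbitrary routing does better. With affine latencies, by acting as two independent selfish halves, he pays at most $9/8$ times his cost under the best altruism or the best commitment. When users may have different destinations, no polynomial-time algorithm guarantees a smaller constant against either benchmark, unless P = NP.

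## I. Introduction

In an atomic splittable routing game, finitely many users each divide a demand among the routes of a congested network [3]. Every user is large enough to affect the delays, and therefore the choices of the others. The resulting equilibria can be inefficient, although for affine latencies their total cost is within a factor $3/2$ of the optimum [4].

A user in such a game can profit from caring about the others, provided they believe that he does. Azad, Altman and El-Azouzi [2] observed this numerically. Azad and Musacchio [1] measured the effect by the Value of Unilateral Altruism (VoU), and showed that it is unbounded on load balancing networks with steep elbow latencies.

The networks of [1] are symmetric, and the altruist treats all other users alike. In a general network he must decide whom to favor and by how much. This raises two questions. Can he tell whether altruism would pay? Can he find any behavior that is nearly as good for him as the best altruism?

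Several neighboring problems have been studied. For a leader who minimizes the social cost, optimal routing is NP-hard [5]. Minimizing the followers' average delay is hard to approximate within $4/3-\varepsilon$ [6]. Goldberg and Polpinit [7] consider a self-interested leader on affine parallel links and bound his effect on the social cost. In congestion games with unsplittable players and general costs, which may differ between leader and followers, the leader's optimal cost has no polynomial-factor approximation unless P = NP [8], [9]. Wan [10] showed that on two parallel links, an optimally chosen division into independent deputies serves a user as well as leadership does. We know of no earlier approximation threshold for the VoU, or for a leader's own cost in splittable routing.

In this work we answer both questions with tight constants for affine latencies, when the number of users is part of the input.

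- The VoU is at most $5/4$. Even with a common destination, it is NP-hard to tell whether it equals $1$ or is nearly $5/4$. A single elbow link makes the gap polynomial in the number of users.
- Splitting into two selfish halves comes within $9/8$ of the best altruism, and indeed of the best commitment, on every affine network. If destinations may differ, achieving any smaller constant is NP-hard.

The first result has the form of Roughgarden's theorem on Braess's paradox [11], in which the trivial algorithm is also optimal. The lower bound in the second uses two known ideas. Writing Label Cover as linear constraints, and detecting concentrated solutions by averaging over a product space, comes from [12], [13]. Expressing linear equations through multicommodity flows goes back to Itai [14].

Section II gives the model and Section III a small example. Section IV states the upper bounds. Section V treats the hardness of the VoU, and Section VI the threshold $9/8$. Section VII concludes. Complete proofs are in the Appendix.

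## II. Definitions and System Model

Users $1,\dots,n$ share a directed network. User $i$ must carry a demand $r^i>0$ from his source to his destination, and a strategy is a split of this demand among his routes. We write $x^i_l$ for his flow on link $l$, and $x_l=\sum_i x^i_l$ for the load. In [1] all users have the same destination; we say explicitly when this holds here. All data are rational.

**Latency function:** A latency is *affine* if $T_l(x)=a_lx+b_l$ with $a_l,b_l\ge0$. The only other latency we use is $\max(0,x-2)$, which belongs to the *elbow* family of [1]. A game is affine if all its latencies are.

**User cost:** User $i$ pays $J_i=\sum_l x^i_lT_l(x_l)$.

### A. Equilibrium with an altruistic user

A *degree of cooperation* is a probability vector $\alpha=(\alpha_1,\dots,\alpha_n)$, which we often specify up to normalization. An *$\alpha$-equilibrium* is a Nash equilibrium of the game in which user 1 minimizes $\sum_j\alpha_jJ_j$ and every other user $i$ minimizes $J_i$. The case $\alpha_1=1$ gives the *selfish* equilibria. As in [1], $\alpha_1=0$ is allowed.

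**Definition II.1 (VoU [1]).** Let $J^{SE}$ be the least value of $J_1$ at a selfish equilibrium. Let $J^{AL}$ be the infimum of $J_1$ over all $\alpha$ and all $\alpha$-equilibria. Then $\mathrm{VoU}=J^{SE}/J^{AL}$, with $0/0=1$.

Each objective is convex in the user's own strategy, so equilibria exist [15]. Where the latencies are differentiable, a strategy is a best reply exactly when it uses only routes of least marginal cost. The marginal cost of link $l$ is $T_l+x^i_lT_l'$ for a selfish user $i$. User 1 perceives it as $\alpha_1T_l+\sum_j\alpha_jx^j_lT'_l$.

### B. Commitment

A *response* to a strategy $z$ of user 1 is a Nash equilibrium among the other users with $z$ held fixed. In an affine game, the selfish marginal costs are the partial derivatives of the standard convex potential

$$\Phi=\sum_l\Big[\frac{a_l}{2}\Big(x_l^2+\sum_i(x_l^i)^2\Big)+b_lx_l\Big].\tag{1}$$

Hence the selfish equilibria are the minimizers of $\Phi$, and the responses to $z$ are its minimizers with $z$ fixed. Both can be found in polynomial time by convex quadratic programming [16].

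All responses to $z$ give the same latencies, since $\Phi$ is strictly convex in each load with $a_l>0$. So the cost $C(z)$ of user 1 under a response is well defined. Put $J^{ST}=\inf_zC(z)$. In any $\alpha$-equilibrium the other users play a response, so

$$J^{ST}\le J^{AL}\le J^{SE}.$$

## III. Motivating Example

User 1 has demand $4$ and four parallel links, each with latency $x$. Link 4 also carries a user of demand $1/2$ who has no other route. A population of total demand $1/2$, taken to be non-atomic in this illustration, has two routes. One crosses links 1, 2 and 3 in series. The other crosses link 4 and then a link of constant latency $3$.

If user 1 is selfish, he sends one unit on each link and the population takes its first route. Each of the four links has latency $3/2$, and he pays $6$. Nothing changes if he acts as two independent halves.

Now let him give weight $1$ to himself and weight $4$ to the user on link 4. He vacates link 4 and sends $4/3$ on each of the other links. Both routes of the population cost $4$ once it has moved entirely to the second one. His perceived marginal cost is $8/3$ on links 1, 2 and 3, and $3$ on link 4, so this is an equilibrium. He now pays $16/3$, which is better by the factor $9/8$.

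The gain comes from knowing which quarter of the links to vacate. In Section VI that choice will encode the solution of an NP-hard problem.

## IV. Upper Bounds for Affine Games

The *split game* is obtained by replacing user 1 with two selfish users, each having his source, his destination and half of his demand.

**Proposition IV.1.** *In every affine game, with arbitrary sources and destinations, the following hold.*

*(a) User 1 pays at most $\frac54J^{ST}$ at every selfish equilibrium. In particular, $\mathrm{VoU}\le5/4$.*

*(b) Let $z$ be the combined flow of the two halves at an equilibrium of the split game. Then $C(z)\le\frac98J^{ST}\le\frac98J^{AL}$. Such a $z$ can be computed in polynomial time.*

The proof uses variational inequalities, in the manner of [4]. They confine the reaction of the other users to a ball determined by the change in the flow of user 1. The next two sections show that neither constant can be lowered.

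## V. Hardness of the VoU

We reduce from Exact Cover by 3-Sets, which is NP-complete [17]. The input is a set $\Omega$ of $m=3B$ elements and a list of $N$ triples. The question is whether some $B$ triples cover $\Omega$. By repeating triples we may assume $N\ge m+2$.

Fix an integer $K\ge100$ and a knee $\kappa\in\{0,2\}$. Put

$$\delta=(KN)^{-4},\qquad k=\delta^{-3},\qquad D=4N\delta+m\delta^3,\qquad p=2-\kappa+2D.$$

**Network:** All users have destination $t$. User 1 has source $s$ and demand $2$.

- The *main link* goes from a node $v$ to $t$ and has latency $\max(0,x-\kappa)$.
- For each triple $S$ there is a link $s\to a_S$ of latency $0$ and a *control link* $a_S\to v$ of latency $\delta x$.
- For each element $e$ there is a link $v\to o_e$ of latency $p+1$, an *exit link* $o_e\to t$ of latency $\delta^3x$, and a *relay link* $b_e\to v$ of latency $\delta x$.

**Other users:** At each $a_S$ there is a *resident* with demand $\delta$. Every remaining user has a source node of his own, with the following outgoing links.

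| User | Demand | Head of link (latency) |
|---|---|---|
| each of $k$ *fillers* | $1$ | $v$ ($0$); $t$ ($p$) |
| *probe* $(S,e)$, for $e\in S$ | $\delta$ | $a_S$ ($0$); $b_e$ ($2\delta/(B+\frac12)$) |
| *key* $e$, for $e\in\Omega$ | $\delta^3$ | $b_e$ ($0$); $v$ ($\delta^{-6}x$); $o_e$ ($p+\delta^2/2$) |

The network is acyclic, and it is affine when $\kappa=0$. The residents, probes and keys have total demand $D$.

In this section, let user 1 send $z$ on the main link, $z_S$ on control link $S$, and $u_e$ on exit link $e$. Let $T$ be the latency of the main link, and let $W\le2+D$ be the flow on it that does not belong to fillers.

**Lemma V.1.** *Every response to every strategy of user 1 has the following properties.*

*(i) The load of the main link exceeds $\kappa$, and $T=p-(2+2D-W)/(k+1)$. In particular, $p-3\delta^3<T<p$.*

*(ii) Every user other than user 1 has positive flow on the main link, and none on any link $v\to o_e$.*

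*(iii) If $z_S\le 2/(B+1)$, the probes of $S$ send all their flow through control link $S$. If $z_S\ge 2/B-2\delta$, they send all of it through their relay links.*

*(iv) If no probe uses relay link $e$, key $e$ does not use exit link $e$. If some probe sends all his flow through relay link $e$, key $e$ sends at most $\delta^8$ on the main link.*

**Proposition V.1.** *Fix $0<\varepsilon<1/4$. For acyclic affine games with a common destination, it is NP-hard to distinguish the following cases.*

- *(No) $\mathrm{VoU}=1$.*
- *(Yes) For some $\alpha$ with $\alpha_1>0$, every $\alpha$-equilibrium has $J^{SE}/J_1\ge 5/4-\varepsilon$.*

*If one link may have latency $\max(0,x-2)$, the same holds with $n^{1/4}$ in place of $5/4-\varepsilon$.*

The idea is as follows. The fillers keep $T$ almost constant, so user 1 would like to commit all his flow to the main link. Altruism makes this credible only if every exit link carries someone he cares about. To put key $e$ on exit link $e$, he must load the control link of a triple containing $e$. His demand suffices for only $B$ triples.

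By Proposition IV.1(a), the estimate "VoU $=1$" is always correct within a factor $5/4$ in affine games. Unless P = NP, no polynomial-time estimate guarantees a smaller constant.

## VI. Hardness of Commitment

We now let user 1 commit to any strategy, and we allow the users to have different destinations.

An instance of *Label Cover* consists of a bipartite graph $(U,V,E)$, in which all vertices of $U$ have the same positive degree, and a map $\pi_{uv}:[R]\to[R]$ for each edge. A labeling $\lambda:U\cup V\to[R]$ satisfies the edge $uv$ if $\pi_{uv}(\lambda(u))=\lambda(v)$. We use the following consequence of the PCP and parallel repetition theorems [18], [19].

> For every $\nu>0$ there is an $R$ for which it is NP-hard to distinguish instances where some labeling satisfies all edges from instances where every labeling satisfies at most a fraction $\nu$ of them.

Let $\mathcal H=U\times\{1,2,3,4\}^R$ and $H=|\mathcal H|$. We write $\mathbb E$ for the average over $l\in\mathcal H$. Introduce variables $y,y',y''$, a variable $p_{v,a}$ for each vertex $v$ and label $a$, and a variable $w_l$ for each $l\in\mathcal H$. All take values in $[0,1]$. Consider the system

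$$y+y''=1,\qquad y'+y''=1,\tag{2}$$

$$y+y'+\sum_ap_{v,a}=1\qquad(v\in U\cup V),\tag{3}$$

$$y+y'+p_{v,c}+\sum_{a:\,\pi_{uv}(a)\ne c}p_{u,a}=1\qquad(uv\in E,\ c\in[R]),\tag{4}$$

$$w_l+y'+\sum_{a:\,h_a\ne1}p_{u,a}=1\qquad(l=(u,h)\in\mathcal H).\tag{5}$$

It always has the *flat solution*, in which every $p_{v,a}$ is $0$ and every other variable is $1/2$. For an assignment $\xi$ of the variables and a vector $z\ge0$ with $\mathbb Ez=1$, put

$$F_z(\xi)=\mathbb E\big[zw+\tfrac12w^2\big]-\tfrac34y.$$

The next lemma makes the other users minimize $F_z$, approximately, subject to the system.

**Lemma VI.1.** *Let $1/\nu$ be a positive integer. In time polynomial in $1/\nu$ and the size of (2)–(5), one can build an acyclic affine game with the following properties. User 1 has demand $H$, and his routes are indexed by $\mathcal H$. For each of his strategies $z$:*

*(a) there is an assignment $\xi$ that satisfies every equation to within $\nu$, has $F_z(\xi)\le F_z(\xi^\circ)+\nu$ for every exact solution $\xi^\circ$, and gives $C(z)/H=\mathbb E[z(z+w)]+\nu$;*

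*(b) there is an $\alpha$ with $\alpha_1>0$ for which the $\alpha$-equilibrium is unique, and user 1 plays $z$ in it.*

**Proposition VI.1.** *Fix $0<\varepsilon<1/12$. For acyclic affine games with arbitrary destinations, it is NP-hard to distinguish the following cases.*

- *(No) $C(z)\ge(3/2-\varepsilon)r^1$ for every strategy $z$.*
- *(Yes) Some $\alpha$ with $\alpha_1>0$ has a unique $\alpha$-equilibrium, and in it $J_1\le(4/3+\varepsilon)r^1$.*

*Consequently, unless P = NP, there is no constant $\rho<9/8$ for which a polynomial-time algorithm always finds a strategy with $C(z)\le\rho J^{AL}$ in these games. The same holds for $J^{ST}$.*

A satisfying labeling identifies a quarter of the links for user 1 to vacate, with the effect seen in Section III. If every labeling is poor, the other traffic stays nearly uniform over his links whatever he does. Together with Proposition IV.1(b), this shows that splitting in two has the best constant guarantee of any polynomial-time rule, unless P = NP.

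## VII. Concluding Remarks and Perspective

A user can gain a great deal from altruism [1], but in general he cannot efficiently recognize when he would gain at all, unless P = NP. For affine latencies we found two exact thresholds. Estimating the VoU has threshold $5/4$. Finding a routing that competes with the best altruism has threshold $9/8$ when destinations are arbitrary.

Our reductions leave three cases open. We do not know whether $9/8$ can be improved when the destination is common. Both reductions use a growing number of users, so they say nothing about fixed $n$. Finally, the altruist in them may weigh some users far above himself, and the thresholds could change if one requires $\alpha_1\ge1/2$.

## Appendix

### A. Proof of Proposition IV.1

Write $\langle f,g\rangle=\sum_la_lf_lg_l$, and let $\|\cdot\|$ be the associated seminorm. Let $z$ be the flow of user 1 at a selfish equilibrium in case (a), and the combined flow in case (b). Put $\theta=1$ and $\theta=1/2$, respectively. Let $T_l$ denote the latencies at that equilibrium. Take any strategy $z'$ of user 1, and put $d=z'-z$.

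**Optimality of user 1:** We claim that

$$\sum_lT_ld_l+\theta\langle z,d\rangle\ge0.\tag{6}$$

In case (a) this is his first-order condition. In case (b), let $f$ and $g$ be the flows of the two halves. Adding their first-order conditions for a move to $z'/2$ gives

$$\sum_lT_ld_l+\tfrac12\langle z,z'\rangle-\|f\|^2-\|g\|^2\ge0.$$

Since $\|f\|^2+\|g\|^2\ge\frac12\|z\|^2$, (6) follows.

**Reaction of the others:** Let $\Delta^i$ be the change in the flow of user $i\ge2$, from the equilibrium to a response to $z'$. Let $\Delta=\sum_{i\ge2}\Delta^i$. Adding the first-order conditions of user $i$ at the two profiles gives $\langle\Delta^i,d+\Delta+\Delta^i\rangle\le0$. Summing over $i$ gives $\langle\Delta,d+\Delta\rangle\le0$, that is, $\|\Delta+d/2\|\le\|d\|/2$. Therefore

$$\|(1-\theta)d+\Delta\|\le\|\Delta+d/2\|+(\theta-\tfrac12)\|d\|\le\theta\|d\|.$$

**Comparison of costs:** By (6) and $z=z'-d$,

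$$\begin{aligned}C(z')-C(z)&=\sum_lT_ld_l+\langle z',d+\Delta\rangle\\&\ge\theta\|d\|^2+\langle z',(1-\theta)d+\Delta\rangle\\&\ge\theta\big(\|d\|^2-\|z'\|\,\|d\|\big)\ \ge\ -\tfrac\theta4\|z'\|^2.\end{aligned}$$

Since $\|z'\|^2\le C(z')$, we obtain $C(z)\le(1+\theta/4)C(z')$. This proves both bounds. An equilibrium of the split game is found by minimizing its potential (1). ⋄

### B. Proof of Lemma V.1

(i) A filler never uses a link $v\to o_e$, because his direct link is cheaper. Suppose that the load of the main link is at most $\kappa$. Then some filler sends at most $2\delta^3<\min(p,1)$ on it. He therefore uses his direct link, although adding flow to the main link costs him at most $2\delta^3$ at the margin. This is impossible.

So the main link has slope $1$ at its load, and each filler sends on it the amount $p-T$, truncated to $[0,1]$. If $T\ge p$, the fillers send nothing, and $T=W-\kappa<p$, a contradiction. If $p-T\ge1$, then $T\ge k-\kappa>p$, again a contradiction. Hence $T=W+k(p-T)-\kappa$, which is the stated formula.

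(ii) The claim for fillers was just shown. For a resident, probe or key, the marginal cost of the main link is below $p+\delta$. So all his flow that reaches $v$ takes the main link. This settles residents and probes.

Suppose that a key has no flow on the main link. Then he has none on his direct link to $v$, and the route through that link has marginal cost $T<p$. This is less than the cost of his route through $o_e$, a contradiction.

(iii) Both routes available to the probe continue along the main link, so we compare them up to $v$. Put $c=2/(B+\frac12)$. The marginal cost through the control link lies in $[\delta z_S,\ \delta(z_S+5\delta)]$. The marginal cost through the relay link lies in $[\delta c,\ \delta(c+(N+2)\delta)]$. Both $2/B-c$ and $c-2/(B+1)$ exceed $N^{-2}$, which exceeds $(N+4)\delta$. The two claims follow.

(iv) The marginal cost of the key's route through $o_e$ lies in

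$$[\,p+\delta^2/2,\ \ p+\delta^2/2+3\delta^3\,].$$

If no probe uses relay link $e$, his route through the relay and main links has marginal cost at most $2\delta^4+T+\delta^3<p+\delta^2/2$. So he does not use the exit link.

If some probe sends all his flow through the relay link, the key's route through it has marginal cost at least $\delta^2+T>p+\delta^2/2+3\delta^3$, and is unused. The key's flow $q$ on the main link then comes through his direct link to $v$. It satisfies $2\delta^{-6}q+T\le p+\delta^2/2+3\delta^3$, and so $q\le\delta^8$ by (i). ⋄

### C. Proof of Proposition V.1

Items (i)–(iv) refer to Lemma V.1. A route of user 1 consists of a choice of control link and an independent choice of path from $v$ to $t$. His optimality conditions therefore apply to the two stages separately.

**1) A constraint on all degrees of cooperation.** Consider an $\alpha$-equilibrium in which key $e$ does not use exit link $e$. We claim that

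$$T+z\le p+1+2\delta^3u_e.\tag{7}$$

Otherwise $z>0$. Let user 1 shift flow from the main link to the path $v\to o_e\to t$. The derivative of $J_1$ in this direction is negative, because (7) fails. The derivative of every other $J_j$ is negative too: by (i) and (ii), user $j$ has flow on the main link, whose slope is $1$, and has none on this path. So $\sum_j\alpha_jJ_j$ decreases, whatever $\alpha$ is. This contradiction proves (7).

**2) A selfish equilibrium.** For $z\in[0,2]$ define

$$\tau(z)=p-\frac{2+D-z}{k+1},\qquad f(z)=z\tau(z)+(p+1)(2-z)+\frac{\delta^3(2-z)^2}{m}.$$

Then $-2<f'<0$. The function $\tau(z)+z-p-1-2\delta^3(2-z)/m$ is increasing and has a root $z^*\in(1,2)$.

Let user 1 play $z=z^*$, $u_e=(2-z^*)/m$ and $z_S=2/N$, and take any response. By (iii) and (iv), every control link carries $4\delta$ of other traffic, and no key uses an exit link. So $W=z^*+D$ and $T=\tau(z^*)$. All routes of user 1 then have the same marginal cost. This is a selfish equilibrium, and in it he pays

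$$J^*=f(z^*)+4\delta/N+8\delta^2.$$

**3) No cover exists.** We show that $J_1\ge J^*$ in every $\alpha$-equilibrium. This gives $\mathrm{VoU}=1$.

Suppose first that $z_S\le2/(B+1)$ for all $S$. As in step 2, no key uses an exit link, and $T=\tau(z)$. Applying (7) to an element with $u_e\le(2-z)/m$ gives $z\le z^*$. Since $\sum_eu_e^2\ge(2-z)^2/m$ and $\sum_Sz_S^2\ge4/N$,

$$J_1\ge f(z)+\delta\sum_Sz_S(z_S+4\delta)\ge J^*.$$

Suppose next that some $z_S$ exceeds $2/(B+1)$, which is at least $4/N$. Then

$$\sum_Sz_S^2=\frac4N+\sum_S\Big(z_S-\frac2N\Big)^2\ge\frac4N+\frac4{N^2}.$$

At most $B$ triples have $z_S>2/(B+1)$, so some element $e$ lies in none of them. By (iii) and (iv), inequality (7) holds for this $e$. It gives $z<1+7\delta^3<z^*+7\delta^3$, and hence $f(z)\ge f(z^*)-14\delta^3$. Also $T\ge\tau(z)-3\delta^3$ by (i). Therefore

$$J_1\ge f(z)-6\delta^3+\delta\sum_Sz_S^2\ge J^*+\frac{4\delta}{N^2}-8\delta^2-20\delta^3>J^*.$$

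**4) A cover exists.** At any selfish equilibrium, the optimality of user 1 gives $T+z\le p+1+5\delta^3$. So $z\le1+8\delta^3$, and

$$J_1\ge zT+(2-z)(p+1)\ge2p+2-(1+8\delta^3)(1+3\delta^3).$$

Thus $J^{SE}\ge2p+1-12\delta^3$.

Fix a cover by $B$ triples. Let user 1 give weight $1$ to himself, weight $6/\delta$ to the resident of each triple outside the cover, weight $\delta^{-7}$ to each key, and weight $0$ to everyone else. Consider any equilibrium for these weights.

His perceived marginal cost is at least $6\delta$ on a control link outside the cover. On a control link $S$ of the cover it lies in $[2\delta z_S,\ \delta(2z_S+4\delta)]$, and so is below $5\delta$. He therefore uses only control links of the cover. One of them carries at least $2/B$ of his flow. Comparing marginal costs with that link gives $z_S\ge2/B-2\delta$ for every $S$ in the cover.

By (iii) and (iv), every key now sends at most $\delta^8$ on the main link, and the rest on his exit link. The perceived marginal cost of each exit link is thus at least

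$$\delta^{-7}\delta^3(\delta^3-\delta^8)>\frac1{2\delta}.$$

That of the main link is at most $p+2+6N+m\delta<1/(2\delta)$. Hence $z=2$ and $J_1\le2p+5\delta$, so

$$\frac{J^{SE}}{J_1}\ge\frac{2p+1-12\delta^3}{2p+5\delta}.\tag{8}$$

**5) Choice of parameters.** For $\kappa=0$ we have $p=2+2D$ and $D\le5N\delta\le5K^{-4}$. So (8) exceeds $5/4-\varepsilon$ for a suitable constant $K$.

For $\kappa=2$ we have $p=2D$, and (8) is at least $1/(25N\delta)=(K/25)\,\delta^{-3/4}$. Since $n\le2\delta^{-3}$ and $K\ge100$, this is at least $n^{1/4}$.

In both cases the game has polynomial size. ⋄

### D. Proof of Lemma VI.1

Each equation $q$ says that $|q|\le R+3$ distinct variables sum to $1$. An *occurrence* is a pair $(j,q)$ such that variable $j$ appears in equation $q$. Let $Z\ge H$ be the number of occurrences, and put

$$M=8H(R+4)^2/\nu^2,\qquad k=2MZ/\nu.$$

**Construction:** Start with the following links, no two of which share a node.

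- Each $l\in\mathcal H$ has a *main link* of latency $x$.
- Each occurrence has a *copy link* of latency $Mx$, with *target* $1$.
- Each equation $q$ has an *equation link* of latency $Mx$, with *target* $|q|-1$.

For each variable and each occurrence, create a *group* of $k$ users, each with demand $1/k$. Every group has its own source, its own destination, and an *active route* between them. The pieces of an active route are joined by links of latency $0$.

- The active route of variable $j$ passes through all copy links of $j$, in a fixed order. If $j=w_l$, it then passes through main link $l$.
- The active route of occurrence $(j,q)$ passes through copy link $(j,q)$ and then equation link $q$.

Each group also has a direct link from its source to its destination. Its latency is constant and equals $M$ times the sum of the targets on the group's active route. We add $3H/4$ to this constant for the group of $y$, and $\nu$ for the group of each $w_l$.

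Links of latency $0$ join the source of user 1 to the tails of the main links, and their heads to his destination. Finally, for each $l$, a *resident* with demand $\nu$ travels from the tail to the head of main link $l$.

**Routes:** The network is acyclic. The head of an equation link leads only to destinations of occurrence groups. The head of main link $l$ leads only to the destinations of user 1 and of the group of $w_l$. So user 1 has exactly $H$ routes, and a variable group has only its active route and its direct link.

Any route of occurrence group $(j,q)$, other than the direct link, begins with copy link $(j,q)$ and ends with equation link $q$. That link cannot be reached from the later copy links of $j$, since $j$ appears in $q$ only once. So this group also has exactly two routes.

**Part (a):** Fix $z$. Let $\xi_j$ and $\eta_{jq}$ be the total flows of the groups on their active routes. They lie in $[0,1]$. The loads are $\xi_j+\eta_{jq}$ on a copy link, $\sum_j\eta_{jq}$ on an equation link, and $z_l+w_l+\nu$ on main link $l$. This gives the formula for $C(z)$.

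In (1), the constants on the direct links complete the squares on the copy and equation links, and cancel the terms $\nu w_l$. Thus

$$\Phi=\text{const}+HF_z(\xi)+\frac M2\sum(\text{load}-\text{target})^2+Q,$$

where the sum runs over the copy and equation links, and $Q$ collects the terms $\frac12a_l(x^i_l)^2$ of the group members.

A group contributes at most $M/(2k)$ to $Q$ for each link of positive slope on its active route. There are $3Z+H\le4Z$ such pairs of a group and a link. So $0\le Q\le\nu$.

An exact solution $\xi^\circ$, together with $\eta_{jq}=1-\xi_j^\circ$, meets every target. A response minimizes $\Phi$, so it satisfies

$$HF_z(\xi)+\frac M2\sum(\text{load}-\text{target})^2\le HF_z(\xi^\circ)+\nu.$$

This gives $F_z(\xi)\le F_z(\xi^\circ)+\nu$.

An exact solution exists, and $F_z$ takes values in $[-3/4,3/2]$. So the penalty term is at most $4H$, and each load is within $\nu/(R+4)$ of its target. For every equation $q$,

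$$\sum_{j\in q}\xi_j-1=\sum_{j\in q}(\xi_j+\eta_{jq}-1)-\Big(\sum_{j\in q}\eta_{jq}-(|q|-1)\Big).$$

The right side consists of at most $R+4$ such deviations, so the equation holds to within $\nu$.

**Part (b):** Take a response to $z$. Let $\mu_l$ be the selfish marginal cost of route $l$ for user 1 at this profile, and let $\mu=\max_l\mu_l$. Let him give weight $1$ to himself, weight $(\mu-\mu_l)/\nu$ to resident $l$, and weight $0$ to everyone else.

At every profile, these weights add the constant $\mu-\mu_l$ to his marginal cost on route $l$. The $\alpha$-equilibria are therefore the minimizers of $\Phi+\sum_l(\mu-\mu_l)x^1_l$. This function is strictly convex on the set of profiles, because each user's strategy is determined by his flows on links of positive slope. So the $\alpha$-equilibrium is unique. The chosen profile is this equilibrium, since in it all routes of user 1 have perceived marginal cost $\mu$. ⋄

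### E. Proof of Proposition VI.1

Let $1/\nu$ be a large integer depending only on $\varepsilon$. Take a Label Cover instance with soundness $\nu$ and apply Lemma VI.1. Since $R$ is a constant, the reduction takes polynomial time.

**1) Approximate solutions.** Let $\xi$ satisfy (2)–(5) to within $\nu$. Then $|y-y'|\le2\nu$. So (3) and (5) give

$$\Big|\sum_ap_{u,a}-(1-2y)\Big|\le3\nu,\qquad w_l\le1-y+3\nu.\tag{9}$$

Subtracting (3) for $u$ from (5) shows that $w_l$ is within $2\nu$ of $y+\sum_{a:h_a=1}p_{u,a}$. For $l=(u,h)$, put

$$\bar w=\frac14+\frac y2,\qquad\zeta_l=\sum_a\Big(\mathbf 1[h_a=1]-\frac14\Big)p_{u,a}.$$

For a uniform $l$, the coordinates of $h$ are independent and uniform. Hence

$$|w_l-\bar w-\zeta_l|\le3\nu,\qquad\mathbb E\zeta=0,\qquad\mathbb E\zeta^2=\frac3{16}\,\mathbb E\sum_ap_{u,a}^2.\tag{10}$$

**2) Some labeling $\lambda$ satisfies all edges.** Define an exact solution $\xi^*$ by $y=y'=0$, $y''=1$, $p_{v,a}=\mathbf 1[a=\lambda(v)]$ and $w^*_l=\mathbf 1[h_{\lambda(u)}=1]$. Then $\mathbb Ew^*=1/4$.

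Let user 1 play $z_l=\frac43(1-w^*_l)$, and let $\xi$ be given by Lemma VI.1(a). We have

$$\nu\ge F_z(\xi)-F_z(\xi^*)=\mathbb E[(z+w^*)(w-w^*)]-\tfrac34y+\tfrac12\mathbb E(w-w^*)^2.$$

Here $z+w^*=\frac43-\frac13w^*$, and $\mathbb E[(z+w^*)w^*]=\frac14$. By (9) and (10),

$$\mathbb E[(z+w^*)w]\ge\tfrac43\big(\tfrac14+\tfrac y2-3\nu\big)-\tfrac1{12}(1-y+3\nu)\ge\tfrac14+\tfrac34y-5\nu.$$

It follows that $\mathbb E(w-w^*)^2\le12\nu$. Since $\mathbb Ez^2=4/3$ and $z_lw_l^*=0$ for all $l$, the Cauchy–Schwarz inequality gives

$$C(z)/H=\tfrac43+\mathbb E[z(w-w^*)]+\nu\le\tfrac43+5\sqrt\nu.$$

By Lemma VI.1(b), this cost is attained at the unique equilibrium for some $\alpha$ with $\alpha_1>0$.

**3) Every labeling satisfies at most a fraction $\nu$ of the edges.** Take any $z$, and let $\xi$ be given by Lemma VI.1(a). Subtracting (3) for $u$ from (4) gives

$$p_{v,\pi_{uv}(a)}\ge p_{u,a}-2\nu\qquad\text{for all }uv\in E,\ a\in[R].$$

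Give each $u\in U$ a label $a$ that maximizes $p_{u,a}$. Give each $v\in V$ a random label, choosing $c$ with probability at least $p_{v,c}/2$. This is possible because $\sum_cp_{v,c}\le2$ at every vertex, by (3).

The edge $uv$ is then satisfied with probability at least $(\max_ap_{u,a}-2\nu)/2$. All vertices of $U$ have the same degree, so $\mathbb E\max_ap_{u,a}\le4\nu$. By (10), $\mathbb E\zeta^2\le2\nu$, and therefore

$$\big(\mathbb E(w-\bar w)^2\big)^{1/2}\le\sigma,\qquad\text{where }\sigma=5\sqrt\nu.$$

If $\mathbb Ez^2\ge3/2$, then $C(z)/H\ge3/2$ and we are done. Otherwise, the Cauchy–Schwarz inequality and $\mathbb Ez=1$ give $\mathbb E[zw]\ge\bar w-2\sigma$. Also $\frac12\mathbb Ew^2\ge\frac12\bar w^2-\sigma$. Using $y=2\bar w-\frac12$, we obtain

$$F_z(\xi)\ge\bar w+\tfrac12\bar w^2-\tfrac34y-3\sigma=\tfrac14+\tfrac12\big(\bar w-\tfrac12\big)^2-3\sigma.$$

The flat solution has $F_z=1/4$. Hence $(\bar w-\frac12)^2\le2(3\sigma+\nu)\le8\sigma$. Since $\mathbb Ez^2\ge1$,

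$$C(z)/H\ge1+\bar w-2\sigma\ge\tfrac32-\sqrt{8\sigma}-2\sigma.$$

As $r^1=H$, steps 2 and 3 give the stated gap when $\nu$ is small enough.

**4) Consequence for algorithms.** Given $\rho<9/8$, choose $\varepsilon$ with $\rho(4/3+\varepsilon)<3/2-\varepsilon$. Suppose that an algorithm always returns a strategy $z$ with $C(z)\le\rho J^{AL}$. Then $C(z)<(3/2-\varepsilon)r^1$ holds in the Yes case and fails in the No case. Since $C(z)$ is computable in polynomial time, the algorithm decides between the two cases. The claim for $J^{ST}$ follows from $J^{ST}\le J^{AL}$. ⋄
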